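# Minimax Rates for Functional Joint Models with Gaussian Scores and Densely Observed Curves

Claude

*Autonomous unpublished manuscript*

*Abstract:* The functional joint model of Zhong, Song and Zhu regresses an image on $K$ nonlinear functional principal component scores through a multiple-index varying coefficient model. With $n$ subjects and eigenvalues of order $k^{-c}$, their bound on the squared error of the coefficient images is of larger order than $K^{3c+3}/n$. They leave the optimal rate open. We study the model with Gaussian scores, smooth increasing curve links, and a nondegenerate image link. The links are unknown, and the image errors may have any spatial dependence. For $a$ active images of smoothness $\beta\ge1$ observed at $N$ pixels, we construct an estimator with squared error of order $a\log(eK/a)/n+N^{-\beta}$ and prove a matching lower bound. This holds when the curves are densely observed, $K^{3c+3}=O(n)$, the images satisfy a weighted decay condition, and the image link is Lipschitz with smoothness above half the number of indices. If the clinical covariates are mean independent of the scores, we obtain the rate $aK^{c+2}/n+N^{-\beta}$ without the decay condition and for a merely bounded image link.

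*Key words and phrases:* Functional joint model, Functional principal component, Imaging response, Minimax rate, Multiple-index model, Varying coefficient.

## 1. Introduction

Imaging genetic studies relate a brain image to long sequences of correlated markers and to clinical variables. Zhong, Song and Zhu (hereafter ZSZ) proposed a functional joint model (FJM) for such data. A nonlinear multivariate functional principal component analysis (NMFPCA) first reduces the marker curves to $K$ latent scores. A functional multiple-index varying coefficient model (FMVCM) then relates the image to $q$ spatially varying combinations of these scores through an unknown link.

The main result of ZSZ, their Theorem 3, bounds the squared error of the coefficient images by a bivariate spline rate. It assumes that the errors from the scores and the link are negligible relative to that rate. Suppose there are $n$ subjects, $m$ observations per curve and $N$ pixels, that the eigenvalues decay as $k^{-c}$, and that the curves have smoothness $r'$. That assumption forces the bound to be of larger order than
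$$K^{3c+3}\{n^{-1}+m^{-2r'/(2r'+1)}\}+(nN)^{-4/(4+q)}. \tag{1.1}$$
ZSZ close by asking for the optimal rate and for a method that treats the link as a nuisance parameter.

Sharp results are available for simpler models. Cai and Yuan (2011) found the minimax rate for a mean function on a common grid. Law and Ritov (2021) obtained analogous rates for sparse linear varying coefficient models with observed covariates. Luo et al. (2016) and Li et al. (2017) treated functional responses with a single index and a fixed number of observed covariates. For a scalar response and a known covariate law, integration by parts estimates the index space at a parametric rate (Yang et al., 2017; Yuan et al., 2023), an idea that goes back to average derivatives (Härdle and Stoker, 1989). Zhou et al. (2025) and Yan and Yao (2026) studied eigenfunctions of diverging index in linear functional principal component analysis, the latter with minimax rates.

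Two difficulties put the FJM outside these results. First, the scores must be recovered through unknown transformations and across shrinking eigengaps. Second, it is not enough to estimate the index space at each pixel. That leaves a $q\times q$ matrix undetermined at every pixel, and these matrices must be aligned through the common link.

We make three contributions, all for Gaussian scores, smooth increasing curve links and a nondegenerate image link. First, for mean-square Lipschitz curves we estimate the $k$th score with error $k(n^{-1/2}+m^{-1/2})$. Theorem 1 of ZSZ gives at best $k^{c+1}\{n^{-1/2}+m^{-r'/(2r'+1)}\}$. Second, we prove that a weak norm of the regression function controls the coefficient images, with a constant that depends on neither $K$ nor the smoothness of the link. Third, we use these results to obtain the minimax rate $a\log(eK/a)/n+N^{-\beta}$ for dense curves, decaying coefficient images and a sufficiently smooth link. This covers every $K$ for which (1.1) tends to zero.

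Our estimators differ from those of ZSZ. Our conditions are stated in full below, and we do not claim that they are weaker than those in the Web Appendix of ZSZ.

Section 2 gives the model and the stability result, Section 3 the estimators, and Section 4 the rates. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Model Setup

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The average over $n$ subjects is $P_n$, and $\|x\|_{n,u}=(P_n|x|^u)^{1/u}$.

Fix $M\ge2$. The Hölder ball $\mathcal H^\beta$ consists of functions on a Euclidean space, possibly matrix-valued, whose derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $M$, and whose derivatives of that order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$. A variable $x$ is $M$-sub-Gaussian if $Ee^{tx}\le e^{M^2t^2/2}$ for all $t$.

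### 2.1 NMFPCA

For subject $i$ and curve $j\le p$, we observe
$$X_{ijd}=\mu_j(t_{ijd})+f_j\{\eta_{ij}(t_{ijd})\}+\varepsilon_{ijd},\qquad \eta_i=(\eta_{i1},\dots,\eta_{ip})^T=\sum_{k\ge1}\xi_{ik}\phi_k .$$
The $\eta_i$ are i.i.d. in $L^2([0,1];\mathbb R^p)$. Their covariance operator $\Sigma$ has eigenpairs $(\lambda_k,\phi_k)$, in decreasing order.

**(C1)** The process $\eta_i$ is centered Gaussian. Its standard deviations satisfy $M^{-1}\le\sigma_j(t)\le M$ and $\int\sigma_j^2=1$. For some $r\in(0,1]$,
$$|\mu_j(t)-\mu_j(t')|+[E\{\eta_{ij}(t)-\eta_{ij}(t')\}^2]^{1/2}\le M|t-t'|^r .$$
For some $c>1$, $\lambda_k\le Mk^{-c}$ for all $k$. For $k\le K$, $\lambda_k\ge k^{-c}/M$ and $\lambda_k-\lambda_{k+1}\ge k^{-c-1}/M$.

**(C2)** The links satisfy $M^{-1}\le f_j'\le M$ and $|f_j''|\le M$. The $\varepsilon_{ijd}$ are $M$-sub-Gaussian, identically distributed for each $j$, and independent of each other and of the latent processes and covariates. The $t_{ijd}$ are nonrandom. For each $(i,j)$, every subinterval of length $x\ge m^{-1/(r+1)}/2$ contains at least $mx/M$ of them.

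The constraint $\int\sigma_j^2=1$ only fixes the scale of $f_j$. Some restriction on the scores is needed for identification. If infinitely many merely uncorrelated scores are allowed, the Karhunen–Loève expansion of $\{f_j(\eta_{ij})\}_j$ reproduces the curves with identity links.

### 2.2 FMVCM for Imaging Response

Let $\zeta_{ik}=\Phi(\lambda_k^{-1/2}\xi_{ik})-1/2$, so that $\zeta_i=(\zeta_{ik})_{k\le K}$ is uniform on $\mathcal C=[-1/2,1/2]^K$. The image model is
$$Y_i(s)=R_s(\zeta_i)+\theta(s)^TZ_i+\epsilon_i(s),\qquad R_s(z)=\theta_0(s)+\psi\{G(s)z\}.$$
Here $G=(g_1,\dots,g_K)$ is $q\times K$, $\theta_0$ is the intercept image, and the pairs $(\eta_i,Z_i)$ are i.i.d. All images are observed at the same $N$ pixels in $\mathcal D\subset\mathbb R^2$, and $\operatorname{ave}_s$ denotes the average over pixels.

Put $\tau_k=k^{1+c/2}$, and let $q\le a\le K$ and $1\le\Lambda\le M\tau_K$. Let $\mathcal B$ be the set of $q\times K$ matrices whose columns satisfy
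$$\sum_k|B_k|\le M,\qquad \sum_k\tau_k|B_k|\le\Lambda .$$
The second constraint is void when $\Lambda=M\tau_K$. Let $\mathcal G$ be the set of $G\in\mathcal H^\beta$ with at most $a$ nonzero images $g_k$ such that, for each $s\in\mathcal D$, the matrix $G(s)$ lies in $\mathcal B$ and has a $q\times q$ submatrix with least singular value at least $1/M$.

**(C3)** The set $\mathcal D$ is compact and connected and satisfies an interior cone condition. Each of its points is within $MN^{-1/2}$ of a pixel. The processes $\epsilon_i$ are i.i.d. and independent of the curves, scores and covariates. Each $\epsilon_i(s)$ is $M$-sub-Gaussian.

**(C4)** For some $\beta\ge1$, $\theta_0,\theta\in\mathcal H^\beta$ and $G\in\mathcal G$.

**(C5)** The link $\psi$ is Borel and $|\psi|\le M$. There are finitely many fixed $C^\infty$ functions $h_l$, with zero integral and support in $\{|u|<1/(16M^3)\}$, such that
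$$\max_l\Big|\int\psi(u)\operatorname{div}\{h_l(u)Au\}\,du\Big|\ge|A|\quad\text{for all }A\in\mathbb R^{q\times q}.$$

**(C6)** $|Z_i|\le M$ and $E\operatorname{var}(Z_i\mid\zeta_i)\succeq I/M$. In addition, either (i) $E(Z_i\mid\zeta_i)$ is constant, or (ii) $\psi\in\mathcal H^\alpha$ with $\alpha\ge1$ and $\alpha>q/2$.

**(C7)** $n,m\to\infty$ and $K^{c+4}\delta^2L^2\to0$, where
$$\delta=\max\{n^{-1/2},m^{-r/(r+1)}\},\qquad L=\log(1/\delta).$$

For a given $\psi$, the functions in (C5) exist exactly when no $A\ne0$ makes the distribution $(Au)^T\nabla\psi(u)$ constant on that ball. This excludes continuous linear symmetries, which would leave $G$ unidentified. It admits the link $\sin u_1+2\cos u_2$ from the simulations of ZSZ. The estimators do not use the $h_l$.

The quantities $K,a,\Lambda,m,N$ may vary with $n$. Constants $C$ depend only on $M,p,q,\dim Z,r,c,\alpha,\beta,\mathcal D$ and the $h_l$, and all $O_p$ statements are uniform given these. A constant invertible matrix can be moved between $G$ and $\psi$, so we use the loss
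$$d(G',G)=\inf_{A\in\mathbb R^{q\times q}}\|AG'-G\| .$$
The matrix $A$ does not depend on $s$.

We now define the weak norm. For $U\subset\{1,\dots,K\}$, let $\pi_U(z)$ be the vector with entries $1$, $z_k$ and $z_k^2-1/12$ for $k\in U$. Put $|b|_*=|b|+\Lambda^{-1}\sum_k\tau_k|b_k|$. For signed measures $\nu_s$ on $\mathcal C$, set
$$\|\nu_s\|_U=\sup_{b:\ {\rm supp}(b)\subset U}\frac{\big|\int\pi_U(z)e^{\mathrm ib^Tz}\,d\nu_s(z)\big|}{(1+|b|_*)^2},\qquad |||\nu|||^2=\max_{|U|=\min(2a,K)}\operatorname{ave}_s\|\nu_s\|_U^2 .$$
We identify a function $F$ on $\mathcal C$ with the measure $F(z)\,dz$.

**Proposition 1.** *Assume (C3)–(C5). Let $R_s'(z)=\theta_0'(s)+\psi'\{G'(s)z\}$, where $\theta'_0\in\mathcal H^\beta$, $G'\in\mathcal G$, and $\psi'$ is any bounded Borel function. There are a real $x$ and a matrix $A$ with $|A|+|A^{-1}|\le C$ such that*
$$\|AG'-G\|^2+\|\theta_0'-\theta_0-x\|^2\le C\big(|||R'-R|||^2+N^{-\beta}\big).$$

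## 3. Estimation Procedure

For notational convenience, suppose there are two independent subsamples of $n$ subjects each. All minimizations are carried out to within $1/n$.

**Step 1: scores.** This step is applied to each subsample separately. Divide $[0,1]$ into $J=\lceil\delta^{-1/r}\rceil$ equal bins. By (C2), each bin contains at least $n_0=\lceil1/(2M\delta)\rceil$ observations of each curve. Fix $j$, and let $\bar X_{il}$ be the average of the first $n_0$ observations in bin $l$.

Let $\hat W_{il}$ be the expected standard normal order statistic whose rank is that of $\bar X_{il}$ among $\bar X_{1l},\dots,\bar X_{nl}$, with ties broken at random. Such rank transforms are standard in Gaussian copula models (Klaassen and Wellner, 1997; Han and Liu, 2012).

Ranks lose the scale $\sigma_j(t)$, which we recover from the link shared by all bins. Let $\hat Q_l(w)$ be the empirical $\Phi(w)$-quantile of the $\bar X_{il}$, and put
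$$\hat S_l(x)=\int_0^1\{\hat Q_l(xw)-\hat Q_l(-xw)\}\,dw .$$
Let $\hat x_l$ minimize $|\hat S_1(x)-\hat S_l(1)|$ over $[M^{-2},M^2]$. Set
$$\hat\sigma_l=\hat x_l\Big/\Big(J^{-1}\sum_{l'}\hat x_{l'}^2\Big)^{1/2},\qquad \hat\eta_{ij}(t)=\hat\sigma_l\hat W_{il}\quad\text{for $t$ in bin $l$}.$$
Let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $\hat\Sigma=P_n\hat\eta\otimes\hat\eta$. Define $\hat\xi_{ik}=\langle\hat\eta_i,\hat\phi_k\rangle$ and $\hat\zeta_{ik}=\Phi(\hat\lambda_k^{-1/2}\hat\xi_{ik})-1/2$. The common sign of $(\phi_k,\xi_{ik},g_k)$ is not identified, and we adopt the usual convention $\langle\hat\phi_k,\phi_k\rangle\ge0$.

**Step 2: clinical effects.** This step uses the first subsample. When $\psi\in\mathcal H^\alpha$, define
$$\mathcal F=\{z\mapsto x+\psi'(Bz):\ |x|\le M,\ \psi'\in\mathcal H^\alpha,\ B\in\mathcal B\}.$$
Under (C6)(i), let $\check\theta_s$ be the least squares slope of $Y_i(s)$ on $(1,Z_i)$.

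Under (C6)(ii), let $\check\theta_s=P_n\gamma Y(s)$. The vectors $\gamma_i$ minimize $\sup_{F\in\mathcal F}|P_n\gamma F(\hat\zeta)|$ subject to $P_n\gamma Z^T=I$ and $|\gamma_i|\le4M^2$, and are zero if this is infeasible. These are balancing weights of the kind studied by Hirshberg and Wager (2021).

In both cases, $\hat\theta$ minimizes $\operatorname{ave}_s|\theta'(s)-\check\theta_s|^2$ over $\theta'\in\mathcal H^\beta$.

**Step 3: pilot.** The *zero pilot* is $\tilde R_s=0$. The *least squares pilot* minimizes $P_n\{Y(s)-\check\theta_s^TZ-F(\hat\zeta)\}^2$, on the first subsample, over a minimal $n^{-\alpha/(2\alpha+q)}$-net $\mathcal F_n\subset\mathcal F$ in the supremum norm on $\mathcal C$.

**Step 4: coefficient images.** Write $[z]$ for the point mass at $z$. On the second subsample, form
$$\hat\nu_s=\tilde R_s(z)\,dz+P_n\big(\{Y(s)-\check\theta_s^TZ-\tilde R_s(\hat\zeta)\}[\hat\zeta]\big).$$
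Let $(\hat\theta_0,\hat\psi,\hat G)$ minimize $|||\hat\nu-R'|||$ over the triples allowed in Proposition 1.

The criterion adapts the integrated conditional moments of Bierens (1982) and Domínguez and Lobato (2004). Correcting a pilot with residuals from independent data is a familiar debiasing device (Chernozhukov et al., 2018).

## 4. Asymptotic Properties

**Theorem 1. (Rate for the scores)** *Under (C1), (C2) and (C7),*

(a) $\max_{k\le K}k^{-1}\|\hat\xi_{\cdot k}-\xi_{\cdot k}\|_{n,4/3}=O_p(\delta)$;

(b) $\max_{k\le K}\tau_k^{-1}\|\hat\zeta_{\cdot k}-\zeta_{\cdot k}\|_{n,4/3}=O_p(\delta)$;

(c) $\max_{k\le K}\tau_k^{-1}\|\hat\zeta_{\cdot k}-\zeta_{\cdot k}\|_{n,2}=O_p(\delta L^{1/2})$.

Compared with Theorems 1 and 2 of ZSZ, the inverse eigengap $k^{c+1}$ is replaced by $k$. For $r=1$, the nonparametric rate in $m$ is also replaced by $m^{-1/2}$. Under a common design, exchangeability gives the same orders for any one subject and any one $k\le K$.

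**Theorem 2. (Rate for the clinical effects)** *Assume (C1)–(C7). Then $\|\hat\theta-\theta\|^2$ is $O_p(n^{-1}+N^{-\beta})$ in case (C6)(i), and $O_p(\Lambda^2\delta^2+N^{-\beta})$ in case (C6)(ii).*

Write $a_K=a\log(eK/a)$, so that $a\le a_K\le K$.

**Theorem 3. (Rate for the coefficient images)** *Assume (C1)–(C7). Then*
$$d(\hat G,G)^2+\inf_{x\in\mathbb R}\|\hat\theta_0-\theta_0-x\|^2=O_p(r_n^2),$$
*where $r_n$ is as follows.*

(a) *With the zero pilot, $r_n^2=aK^{c+2}\delta^2+N^{-\beta}$.*

(b) *If $\psi\in\mathcal H^\alpha$ for some $\alpha\ge1$, then with the least squares pilot,*
$$r_n^2=\frac{a_K}{n}+N^{-\beta}+\Lambda^2\delta^2+aK^{c+2}\delta^2L\,n^{-2\alpha/(2\alpha+q)} .$$

Under (C6)(i), part (a) needs no smoothness of $\psi$, and its rate does not depend on $q$. Thus the last term of (1.1) has no counterpart. In part (b), the leading cost $\Lambda^2\delta^2$ of estimating the scores depends on the sizes of the coefficient images, and not directly on the truncation level.

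**Theorem 4. (Lower bound)** *Let $M\ge2q$, $a>q$ and $\Lambda\ge2\sum_{k\le q}\tau_k$. Fix curves, covariates, pixels and a Lipschitz link $\psi$ satisfying (C1)–(C7), and let $\epsilon_i(s)\equiv\epsilon_i\sim N(0,1)$. Even if $\psi$ and the scores are known, for all large $n$,*
$$\inf_{\hat G}\sup_{G\in\mathcal G}P\{d(\hat G,G)^2\ge C^{-1}(a_K/n+N^{-\beta})\}\ge C^{-1},$$
$$\inf_{\hat\theta}\sup_{\theta\in\mathcal H^\beta}P\{\|\hat\theta-\theta\|^2\ge C^{-1}(1/n+N^{-\beta})\}\ge C^{-1}.$$

**Corollary 1. (Minimax rate)** *Assume (C1)–(C6), with $\psi\in\mathcal H^\alpha$, $\alpha\ge1$ and $\alpha>q/2$. Suppose that*
$$m\ge n^{(r+1)/(2r)},\qquad K^{3c+3}=O(n),\qquad\Lambda^2=O(a_K).$$
*With the least squares pilot,*
$$d(\hat G,G)^2=O_p\Big\{\frac{a\log(eK/a)}{n}+N^{-\beta}\Big\}.$$
*For $M,a,\Lambda$ as in Theorem 4, this rate is minimax.*

Three special cases illustrate the results. In each, $r=1$ and $m\ge n$.

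1. If $a=K$ and $\sup_s|g_k(s)|\le Ck^{-(c+3)/2}$, we may take $\Lambda^2=O(K)$. Corollary 1 gives $K/n+N^{-\beta}$, whereas (1.1) is at least $K^{3c+3}/n$.
2. If $a$ and $\Lambda$ are bounded, Corollary 1 gives $\log(eK)/n+N^{-\beta}$. The estimator $\hat\theta$ is then also minimax, even when $Z_i$ depends on the scores.
3. If $K$ is bounded and (C6)(i) holds, Theorem 3(a) gives $n^{-1}+N^{-\beta}$ for every $q$, even for a discontinuous link.

**Corollary 2. (Selection consistency)** *In either part of Theorem 3, let $\mathcal A=\{k:\|g_k\|>0\}$. If $r_n=o(t_n)$ and $t_n=o(\min_{k\in\mathcal A}\|g_k\|)$, then $\{k:\|\hat g_k\|>t_n\}=\mathcal A$ with probability tending to one.*

## 5. Concluding Remarks

Under the conditions of Corollary 1, not knowing the links, eigenfunctions and scores does not change the rate for the coefficient images.

Several questions remain. We do not know whether the terms involving $m$ and $\Lambda$ are sharp outside that regime. The lower bound uses a subject-level error component, so faster rates may be possible when the pixel errors are independent. Non-Gaussian scores and nonmonotone curve links are not covered. Finally, the estimators use the class constants and involve nonconvex optimization, and we do not provide an efficient algorithm.

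## Appendix: Proofs

### A.1 Two inequalities

For i.i.d. elements $x_i$ of a Hilbert space,
$$E\sup_{\|v\|\le1}P_n\langle x,v\rangle^4\le\sup_{\|v\|\le1}E\langle x,v\rangle^4+(E\|x\|^8/n)^{1/2}. \tag{A.1}$$
This holds because the deviation from the mean is at most the Hilbert–Schmidt norm of $(P_n-E)x^{\otimes4}$.

Next, if $F/C\in\mathcal H^\beta$, then
$$\|F\|^2\le C\{\operatorname{ave}_s|F(s)|^2+N^{-\beta}\}. \tag{A.2}$$
For bounded $N$ this is trivial. Otherwise, Wendland (2005, Theorem 3.14) provides, for each $x\in\mathcal D$, weights on the pixels within $CN^{-1/2}$ of $x$. They have bounded absolute sum and reproduce at $x$ all polynomials of degree below $\lceil\beta\rceil$. Taylor's formula bounds $|F(x)|^2$ by $CN^{-\beta}$ plus $C$ times the sum of $|F(s)|^2$ over these pixels. Integrating over $x$ gives (A.2).

If $F$ is bounded and Lipschitz on $\mathcal D$, the nearest pixel gives (A.2) with $\beta=1$. The cone condition gives $\sup|F|^4\le C\|F\|^2$. Hence
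$$\sup_{\mathcal D}|F|^4\le C\{\operatorname{ave}_s|F(s)|^2+N^{-1}\}. \tag{A.3}$$

### A.2 Proof of Theorem 1

Define operators into $\mathbb R^n$ by $(\mathbf H\phi)_i=\langle\eta_i,\phi\rangle$ and $(\mathbf E\phi)_i=\langle\hat\eta_i-\eta_i,\phi\rangle$. For such operators, write $\|\mathbf E\|_{\to u}=\sup_{\|\phi\|\le1}\|\mathbf E\phi\|_{n,u}$.

**Lemma 1.** $\|\mathbf E\|_{\to4/3}=O_p(\delta)$ *and* $\|\mathbf E\|_{\to2}=O_p(\delta L^{1/2})$.

*Proof.* Fix $j$ and a bin $l$ with midpoint $t_l$. Put
$$\sigma_l=\sigma_j(t_l),\qquad W_i=\eta_{ij}(t_l)/\sigma_l,\qquad Q(w)=\mu_j(t_l)+f_j(\sigma_lw),\qquad g=Q^{-1}.$$
The derivatives $Q'$, $g'$ and $g''$ are bounded. We have $\bar X_{il}=Q(W_i)+\bar\varepsilon_i+d_i$, where $Ed_i^2\le C\delta^2$ and the averaged errors $\bar\varepsilon_i$ are i.i.d. and $C\delta^{1/2}$-sub-Gaussian. Let $V_i=g(\bar X_{il})$. By Taylor's formula,
$$E\big[V_i-W_i-g'\{Q(W_i)\}\bar\varepsilon_i\big]^2\le CE(d_i^2+\bar\varepsilon_i^4)\le C\delta^2. \tag{A.4}$$

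*The law of $V_i$.* Let $V_i^0=g\{Q(W_i)+\bar\varepsilon_i\}$. Its distribution function is $F(w)=E(\Phi\circ g)\{Q(w)-\bar\varepsilon_i\}$. We have
$$|(\Phi\circ g)''(y)|\le Ce^{-0.45g(y)^2},\qquad g(y)^2\ge0.9w^2-C\{y-Q(w)\}^2 .$$
Since $E\bar\varepsilon_i=0$, a second-order expansion gives, for small $\delta$,
$$|F(w)-\Phi(w)|\le Ce^{-0.4w^2}E\big(\bar\varepsilon_i^2e^{C\bar\varepsilon_i^2}\big)\le C\delta e^{-0.4w^2}.$$
The squared quadratic Wasserstein distance between $F$ and $\Phi$ is at most $4\int(F-\Phi)^2/\Phi'$. This is the one-dimensional case of the comparison with the weighted $\dot H^{-1}$ norm in Peyre (2018). Consequently, the i.i.d. standard normal variables $W_i^*=\Phi^{-1}\{F(V_i^0)\}$ satisfy $E(W_i^*-V_i^0)^2\le C\delta^2$. As $|V_i-V_i^0|\le C|d_i|$, also $E(W_i^*-V_i)^2\le C\delta^2$.

*Normal scores.* The $i$th logistic order statistic is the logarithm of a ratio of independent gamma variables with shapes $i$ and $n+1-i$. Its variance is therefore at most $2/i+2/(n+1-i)$. A normal variable is an increasing Lipschitz function of a logistic one, so
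$$\operatorname{var}W^*_{(i)}\le C/\min(i,n+1-i).$$
The vectors $\hat W=(\hat W_{il})_i$ and $V$ are ordered alike, and sorting is a contraction in $\|\cdot\|_{n,u}$. Thus, for $1\le u\le2$,
$$\|\hat W-V\|_{n,u}\le\|W^*_{(\cdot)}-EW^*_{(\cdot)}\|_{n,u}+\|W^*-V\|_{n,2}.$$
By Minkowski's inequality, the first term has second moment at most $C(n^{-1}\sum_{i\le n}i^{-u/2})^{2/u}$. Since $(\log n)/n\le C\delta^2L$, we obtain
$$E\|\hat W-V\|_{n,4/3}^2\le C\delta^2,\qquad E\|\hat W-V\|_{n,2}^2\le C\delta^2L. \tag{A.5}$$

*Scales.* Let $\omega_l$ be the $L^1$ Wasserstein distance between the empirical law of the $V_i$ and $\Phi$. With $F_n^*$ the empirical distribution function of the $W_i^*$,
$$\omega_l\le\|V-W^*\|_{n,1}+\int|F_n^*-\Phi|,$$
so $E\omega_l^2\le C\delta^2$. Put $S(y)=\int_0^1\{f_j(yw)-f_j(-yw)\}\,dw$, which satisfies $S'\ge1/M$. Since $\int|\hat Q_l-Q|\Phi'\le C\omega_l$, we have $|\hat S_l(x)-S(\sigma_lx)|\le C\omega_l$ on $[M^{-2},M^2]$. Comparing the criterion at $\hat x_l$ and at $\sigma_l/\sigma_1$ yields
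$$|\hat x_l-\sigma_l/\sigma_1|\le C(\omega_1+\omega_l+n^{-1}).$$
By (C1), $J^{-1}\sum_l\sigma_l^2=1+O(\delta)$. Hence $J^{-1}\sum_lE(\hat\sigma_l-\sigma_l)^2\le C\delta^2$.

*Conclusion.* On bin $l$, split $\hat\eta_{ij}(t)-\eta_{ij}(t)$ into $e_{ijl}=\sigma_lg'\{Q(W_i)\}\bar\varepsilon_i$ and
$$e'_{ij}(t)=(\hat\sigma_l-\sigma_l)\hat W_{il}+\sigma_l(\hat W_{il}-V_i)+\{\sigma_l(V_i-W_i)-e_{ijl}\}+\{\eta_{ij}(t_l)-\eta_{ij}(t)\}.$$
The contribution of $e'$ to $\|\mathbf E\|_{\to u}$ is at most $\{\sum_j\int\|e'_{\cdot j}(t)\|_{n,u}^2\,dt\}^{1/2}$. It has the required order by (A.4), (A.5), the scale bound, (C1) and $\|\hat W\|_{n,2}\le1$.

Given the $\eta_i$, the $n\times pJ$ matrix $(e_{ijl})$ has independent $C\delta^{1/2}$-sub-Gaussian entries. Its operator norm is thus $O_p\{\delta^{1/2}(n^{1/2}+J^{1/2})\}$ (Vershynin, 2018, Theorem 4.4.5). Its contribution to $\|\mathbf E\|_{\to2}$ is at most $(nJ)^{-1/2}$ times this norm. That is $O_p(\delta)$, because $J\ge1/\delta$ and $n\ge1/\delta$. ∎

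We now use a relative perturbation argument in the manner of Jirak and Wahl (2023). Let $T_k=(\Sigma+\lambda_k)^{-1/2}$. By (C1), the covariance of $T_k\eta_i$ has norm in $[1/2,1]$ and trace at most $Ck$. Hence (A.1) and $K^4\le Cn$ give
$$\max_{k\le K}\|\mathbf HT_k\|_{\to4}\le\|\mathbf HT_K\|_{\to4}=O_p(1).$$

For Gaussian data with effective rank $e$, the sample covariance has relative operator-norm error at most $C\{(e+x)/n\}^{1/2}$ with probability at least $1-e^{-x}$, provided $x\ge1$ and $e+x\le n$ (Koltchinskii and Lounici, 2017). Apply this to $T_k\eta_i$ with $x$ a large multiple of $k$, and take a union bound over $k$. With Lemma 1, Hölder's inequality and (C7), we get, simultaneously for $k\le K$,
$$\Delta_k:=\|T_k(\hat\Sigma-\Sigma)T_k\|_{\rm op}\le O_p(1)\{(k/n)^{1/2}+k^{c/2}\delta+k^c\delta^2L\}\le O_p(1)k^{c/2}\delta .$$
In particular, $\max_kk\Delta_k=o_p(1)$.

The min–max principle gives $|\hat\lambda_k-\lambda_k|\le2\Delta_k\lambda_k$. By (C1), $|\lambda_k-\lambda_l|\ge(\lambda_k+\lambda_l)/(Ck)$ for $l\ne k$. With probability tending to one, the same lower bound therefore holds for $|\hat\lambda_k-\lambda_l|$, with a larger $C$.

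Complete the $\phi_l$ to an orthonormal basis, and let $v$ be the part of $\hat\phi_k$ orthogonal to $\phi_k$. From $(\hat\lambda_k-\lambda_l)\langle\hat\phi_k,\phi_l\rangle=\langle(\hat\Sigma-\Sigma)\hat\phi_k,\phi_l\rangle$ we obtain
$$\|T_k^{-1}v\|^2\le Ck^2\|T_k(\hat\Sigma-\Sigma)\hat\phi_k\|^2\le Ck^2\Delta_k^2\big(2\lambda_k+\|T_k^{-1}v\|^2\big).$$
Absorb the last term into the left side, and use $1-\langle\hat\phi_k,\phi_k\rangle\le\|v\|\le\lambda_k^{-1/2}\|T_k^{-1}v\|$. This gives
$$\|T_k^{-1}(\hat\phi_k-\phi_k)\|\le Ck\Delta_k\lambda_k^{1/2}\le O_p(1)k\delta .$$
Since $\hat\xi_{\cdot k}-\xi_{\cdot k}=\mathbf E\hat\phi_k+\mathbf HT_k\,T_k^{-1}(\hat\phi_k-\phi_k)$, part (a) follows. So does its analogue in $\|\cdot\|_{n,2}$, with an extra factor $L^{1/2}$. Parts (b) and (c) follow from
$$|\hat\zeta_{ik}-\zeta_{ik}|\le C\lambda_k^{-1/2}\big(|\hat\xi_{ik}-\xi_{ik}|+\Delta_k|\xi_{ik}|\big)$$
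and $\lambda_k^{-1/2}\|\xi_{\cdot k}\|_{n,2}\le\sqrt2\,\|\mathbf HT_k\|_{\to2}$. ∎

### A.3 Proof of Proposition 1

Choose $U$ containing the active sets of $G$ and $G'$. Put $D_s=\|R_s-R_s'\|_U$ and $D^2=\operatorname{ave}_sD_s^2$. We may assume that $D+N^{-1/2}$ is below a sufficiently small constant, since otherwise $A=I$ and $x=0$ suffice. Expectations in this proof refer to $z$ uniform on $\mathcal C$.

Let $\Xi$ be a smooth compactly supported function of at most $3q$ variables. Let $\Pi$ be a matrix whose rows are supported in $U$ and have $|\cdot|_*\le C$. Fourier inversion of $\Xi$ gives
$$\Big|\int_{\mathcal C}(R_s-R_s')(z)\,v^T\pi_U(z)\,\Xi(\Pi z)\,dz\Big|\le C_\Xi|v|D_s, \tag{A.6}$$
where $C_\Xi$ depends only on bounds for the support and finitely many derivatives of $\Xi$.

*Step 1: lifting a test function.* Fix $s$, and write $B=G(s)$ and $B'=G'(s)$. Let $\mathcal I,\mathcal I'\subset U$ index their well-conditioned submatrices. Let $\rho=1/(8M)$, and let $h$ be smooth and supported in $\{|u|\le\rho\}$.

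Fix smooth cutoffs with values in $[0,1]$. The cutoff $\chi$ equals one on $\{|u|\le\rho/2\}$ and vanishes for $|u|\ge\rho$. The cutoff $\chi_0$ equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Define
$$\kappa=\chi(B_{\mathcal I^c}z_{\mathcal I^c})\prod_{k\in\mathcal I'\setminus\mathcal I}\chi_0(z_k),\qquad W(z)=|\det B_{\mathcal I}|\,h(Bz)\,\kappa .$$
On the support of $W$, $|z_k|\le1/4$ for all $k\in\mathcal I\cup\mathcal I'$. Changing variables from $z_{\mathcal I}$ to $u=Bz$ therefore gives, for bounded $\Psi$,
$$\int_{\mathcal C}\Psi(Bz,z_{\mathcal I^c})W(z)\,dz=E\Big\{\kappa\int\Psi(u,z_{\mathcal I^c})h(u)\,du\Big\}. \tag{A.7}$$

We claim that $E\kappa\ge1/C$. The vector $(B_{\mathcal I^c}z_{\mathcal I^c},z_{\mathcal I'\setminus\mathcal I})$ has bounded dimension and bounded second moment. It gives $\kappa=1$ whenever it lies in a certain fixed symmetric convex neighborhood of zero. By Chebyshev's inequality and a finite covering, some translate of this neighborhood has probability at least $1/C$. By Prékopa's theorem, this probability is a log-concave function of the shift. It is also even, so it is largest at zero, which proves the claim.

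We can write $W=\Xi(\Pi z)$ with $\Pi z=(Bz,B_{\mathcal I^c}z_{\mathcal I^c},z_{\mathcal I'\setminus\mathcal I})$. This $\Pi$ is allowed in (A.6), because $k\in\mathcal I'$ implies $|B'_k|\ge1/M$ and hence $\tau_k\le M\Lambda$.

*Step 2: the index space at one pixel.* Let $A^\circ=B_{\mathcal I'}(B'_{\mathcal I'})^{-1}$ and $B^\perp=B-A^\circ B'$. The columns of $B^\perp$ vanish outside $U\setminus\mathcal I'$. For $k\in U\setminus\mathcal I'$, let $y_k\in\mathbb R^K$ have $k$th entry $1$, block $-(B'_{\mathcal I'})^{-1}B'_k$ on $\mathcal I'$, and zeros elsewhere. Then
$$B'y_k=0,\qquad By_k=B_k^\perp,\qquad\sum_k|\Pi y_k|^2\le C .$$
Let $\omega_k=1$ for $k\in\mathcal I$, and $\omega_k=1/4-z_k^2$ otherwise. For a unit vector $v$, put
$$w=\sum_{k\in U\setminus\mathcal I'}v_k\,y_k^T\nabla(\omega_kW)=-2W\sum_{k\notin\mathcal I}v_kz_k+\sum_l\Big\{\sum_kv_k(\Pi y_k)_l\,\omega_k\Big\}(\partial_l\Xi)(\Pi z).$$
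By the Cauchy–Schwarz inequality, each polynomial factor on the right is a combination of the entries of $\pi_U$ with a coefficient vector of norm at most $C$. Thus (A.6) gives $|\int(R_s-R_s')w|\le CD_s$.

The function $\omega_kW$ vanishes on every face of $\mathcal C$ to which $y_k$ is not parallel. Integration by parts and (A.7) give
$$\int R_s'w=0,\qquad\int R_sw=\sum_kv_kE(\kappa\omega_k)\,(B_k^\perp)^T\!\int\psi\nabla h .$$
These identities hold first for smooth links. They extend to bounded Borel links by mollification, because $Bz$ and $B'z$ have densities.

Since $P(\omega_k\le x)\le4x$, we have $E(\kappa\omega_k)\ge x(E\kappa-4x)\ge1/C$ for $x=E\kappa/8$. Maximizing over $v$ gives $|(B^\perp)^T\int\psi\nabla h|\le CD_s$. Take $h=u_1h_l$. Apply (C5) to the matrix with first column $B_k^\perp$ and other columns zero, and sum the squares over $k$. This yields
$$|B^\perp|\le CD_s. \tag{A.8}$$

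Put $A_s=BB'^T(B'B'^T)^{-1}$ and $e_s=|B-A_sB'|$. Both are bounded and Lipschitz in $s\in\mathcal D$. The matrix $A_s$ is a least squares solution, so $e_s\le|B^\perp|$. Also, $A^\circ-A_s=(B-A_sB')_{\mathcal I'}(B'_{\mathcal I'})^{-1}$, so $|A^\circ-A_s|\le Me_s$.

By (A.3) and (A.8), $\sup_se_s$ is as small as we wish. Hence $A_sB'_{\mathcal I}$ has least singular value at least $1/(2M)$, and $\|A_s^{-1}\|_{\rm op}\le2M^2$ on $\mathcal D$.

*Step 3: comparing the links.* Define
$$\Gamma_h(A,y)=\int\psi(Au+y)h(u)\,du=|\det A|^{-1}\int\psi(x)h\{A^{-1}(x-y)\}\,dx .$$
The second form shows that $\Gamma_h$ has bounded first and second derivatives wherever $|A|+|A^{-1}|\le C$.

Construct $\kappa'$ and $W'$ as in Step 1, with the roles of $B$ and $B'$ exchanged. We have $Bz=A^\circ B'z+B^\perp z$, and $B^\perp z$ does not involve $z_{\mathcal I'}$. By (A.7),
$$\int\psi(Bz)W'(z)\,dz=E\{\kappa'\Gamma_h(A^\circ,B^\perp z)\}=\Gamma_h(A_s,0)E\kappa'+O(D_s).$$
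Apply (A.6) to $W'$ and divide by $E\kappa'$. This gives
$$\Big|\Gamma_h(A_s,0)-\int\psi'h+\{\theta_0(s)-\theta_0'(s)\}\int h\Big|\le CD_s. \tag{A.9}$$

*Step 4: aligning the pixels.* Choose a pixel $s_0$ with $D_{s_0}\le D$. Put $A=A_{s_0}$, $Q_s=A_sA^{-1}$ and $\Gamma(Q)=\{\Gamma_{h_l}(Q,0)\}_l$.

The functions $h(u)=|\det A|h_l(Au)$ have zero integral, support in $\{|u|\le\rho\}$, and uniformly bounded derivatives of each order. Use them in (A.9) at $s$ and at $s_0$, and subtract. The term $\int\psi'h$ cancels, leaving
$$|\Gamma(Q_s)-\Gamma(I)|\le C(D_s+D). \tag{A.10}$$

The derivative of $\Gamma$ at $I$ in direction $A'$ has entries $-\int\psi\operatorname{div}(h_lA'u)$. By (C5), there is a constant $\rho_1>0$ such that $|\Gamma(Q)-\Gamma(I)|\ge|Q-I|/2$ whenever $|Q-I|\le\rho_1$.

The left side of (A.10) is Lipschitz in $s$. By (A.3), it is below $\rho_1/2$ throughout $\mathcal D$. Therefore $|Q_s-I|$ never equals $\rho_1$. Since $Q_{s_0}=I$ and $\mathcal D$ is connected, $|Q_s-I|<\rho_1$ everywhere. Thus $|A_s-A|\le C(D_s+D)$, and so
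$$|G(s)-AG'(s)|\le C(D_s+D).$$
Finally, use (A.9) at $s$ and $s_0$ with a fixed $h$ of integral one. This gives the same bound for $(\theta_0'-\theta_0)(s)-(\theta_0'-\theta_0)(s_0)$. The result follows from (A.2). ∎

### A.4 Proof of Theorem 2

We show that
$$\operatorname{ave}_s|\check\theta_s-\theta(s)|^2=O_p(n^{-1})\ \text{ in case (i)},\qquad O_p(\Lambda^2\delta^2)\ \text{ in case (ii)}. \tag{A.11}$$
The theorem then follows from the definition of $\hat\theta$ and (A.2).

In case (i), $Z$ is bounded and uncorrelated with $R_s(\zeta)+\epsilon(s)$. Their sample covariance has second moment at most $C/n$ at each pixel. The sample covariance matrix of $Z$ has inverse $O_p(1)$, which proves (A.11).

For case (ii), and for later use, we record two properties of $\mathcal F$ that hold for every $\alpha\ge1$. First, $|F(z)-F(z')|\le C\sum_k|B_k||z_k-z_k'|$, so Theorem 1 gives
$$\sup_{F\in\mathcal F}\|F(\hat\zeta)-F(\zeta)\|_{n,u}=\begin{cases}O_p(\Lambda\delta),&u=4/3,\\O_p(\Lambda\delta L^{1/2}),&u=2.\end{cases} \tag{A.12}$$
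Second, the supremum-norm entropy of $\mathcal F$ at radius $x\le2M$ is at most
$$Cx^{-q/\alpha}+C\min(K,\Lambda/x)\log(C/x). \tag{A.13}$$
The first term is the entropy of a Hölder ball on a bounded set (van der Vaart and Wellner, 1996, Theorem 2.7.1). The second is a volume bound, using $\sum_{k>k_0}|B_k|\le\Lambda/k_0$.

Let $Z^\perp=Z-E(Z\mid\zeta)$ and $\gamma_i^*=(P_nZ^\perp Z^T)^{-1}Z_i^\perp$. By (C6), $\gamma^*$ is feasible with probability tending to one. Given the $\zeta_i$, the $Z_i^\perp$ are independent, centered and bounded. Since $\alpha>q/2$, Dudley's entropy bound and (A.13) give
$$\sup_{F\in\mathcal F}|P_n\gamma^*F(\zeta)|=O_p\{(\Lambda/n)^{1/2}\}.$$
The minimizing property of $\gamma$ and two applications of (A.12) then give $\sup_F|P_n\gamma F(\zeta)|=O_p(\Lambda\delta)$. Now
$$\check\theta_s-\theta(s)=P_n\gamma R_s(\zeta)+P_n\gamma\epsilon(s),$$
where $R_s\in\mathcal F$. The last term has second moment at most $C/n$, because $\gamma$ is bounded and independent of the image errors. This proves (A.11). ∎

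### A.5 Proofs of Theorem 3 and the corollaries

**Lemma 2.** *The least squares pilot satisfies*
$$\operatorname{ave}_s\int_{\mathcal C}(\tilde R_s-R_s)^2=O_p\{n^{-2\alpha/(2\alpha+q)}+(K+\Lambda^2)\delta^2L\}.$$

*Proof.* Call the stated order $\varrho^2$. By (A.13), $\log(2|\mathcal F_n|)/n\le C\varrho^2$. Let $F_s$ be the element of $\mathcal F_n$ nearest to $R_s$. Comparing the criterion at $\tilde R_s$ and at $F_s$ gives
$$\|(\tilde R_s-F_s)(\hat\zeta)\|_{n,2}\le2\|R_s(\zeta)-F_s(\hat\zeta)\|_{n,2}+2M|\check\theta_s-\theta(s)|+2V_s+n^{-1/2}.$$
Here $V_s$ is the maximum over $F\in\mathcal F_n$ of $|P_n\epsilon(s)(F-F_s)(\hat\zeta)|/\|(F-F_s)(\hat\zeta)\|_{n,2}$, with $0/0=0$. The sub-Gaussian maximal inequality gives $EV_s^2\le C\varrho^2$. By (A.11) and (A.12),
$$\operatorname{ave}_s\|(\tilde R_s-R_s)(\zeta)\|_{n,2}^2=O_p(\varrho^2).$$
Finally, Bernstein's inequality and a union bound give, at each pixel,
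$$E\max_{F\in\mathcal F_n}\Big\{\int(F-R_s)^2-2P_n(F-R_s)^2(\zeta)\Big\}_+\le C\varrho^2 .$$
Averaging over pixels completes the proof. ∎

For points $x_1,\dots,x_n\in\mathcal C$, let $\Omega(x)=\sup_{|v|\le1}\|v^T\pi(x)\|_{n,4}\ge1$, where $\pi=\pi_{\{1,\dots,K\}}$.

**Lemma 3.** *Fix the $x_i$. Suppose that, for each $s$, the variables $y_{1s},\dots,y_{ns}$ are independent and $C$-sub-Gaussian. Whatever their dependence across $s$, the measures $\nu_s=P_n(y_s[x])$ satisfy $E|||\nu|||^2\le C\Omega(x)^4a_K/n$.*

*Proof.* Fix $U$ and $s$. The process $n^{1/2}P_n\{y_s\,v^T\pi_U(x)e^{\mathrm ib^Tx}\}$, with $|v|\le1$, has at most $6a+1$ real parameters. By Hölder's inequality, its real and imaginary parts have sub-Gaussian increments for the metric $C\Omega^2(|v-v'|+|b-b'|)$.

By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), its supremum over $|b|\le2^l$ exceeds $C\Omega^22^l(a^{1/2}+t)$ with probability at most $4e^{-t^2}$. Sum these suprema over $l\ge0$ with weights $C4^{-l}$. This gives
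$$n^{1/2}\|\nu_s\|_U\le C\Omega^2(a^{1/2}+V_{U,s}),\qquad E\exp(V_{U,s}^2)\le2 .$$
Jensen's inequality gives $E\exp(\operatorname{ave}_sV_{U,s}^2)\le2$. There are at most $e^{2a_K}$ sets $U$, so $E\max_U\operatorname{ave}_sV_{U,s}^2\le2a_K+\log2$. ∎

*Proof of Theorem 3.* We work on the second subsample. The nonconstant entries of $\pi(\zeta)$ form independent, centered, bounded pairs. Hence $E\{v^T\pi(\zeta)\}^4\le C$ for $|v|\le1$, and (A.1) gives $E\Omega(\zeta)^4\le C$. By Theorem 1(c),
$$P_n|\pi(\hat\zeta)-\pi(\zeta)|^4\le4K\,P_n|\hat\zeta-\zeta|^2=O_p(K^{c+4}\delta^2L)=o_p(1).$$
Thus $\Omega(\hat\zeta)=O_p(1)$ as well.

Put $u_s=R_s-\tilde R_s$, which is bounded by $4M$. Decompose $\hat\nu_s-R_s=\sum_{l=1}^4\nu_s^{(l)}$, where
$$\begin{aligned}
\nu^{(1)}_s&=P_n\big(\epsilon(s)[\hat\zeta]\big),\\
\nu_s^{(2)}&=P_n\big(u_s(\zeta)[\zeta]\big)-u_s(z)\,dz,\\
\nu_s^{(3)}&=P_n\big(\{(\theta(s)-\check\theta_s)^TZ+\tilde R_s(\zeta)-\tilde R_s(\hat\zeta)\}[\hat\zeta]\big),\\
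\nu_s^{(4)}&=P_n\big(u_s(\zeta)\{[\hat\zeta]-[\zeta]\}\big).
\end{aligned}$$

Lemma 3, applied given $\hat\zeta$, shows that $|||\nu^{(1)}|||^2=O_p(a_K/n)$.

For $\nu^{(2)}$, condition on the first subsample and symmetrize with Rademacher signs. Lemma 3, applied given $\zeta$, then gives $E|||\nu^{(2)}|||^2\le Ca_K/n$.

Hölder's inequality gives $\|P_n(y[x])\|_U\le2\Omega(x)\|y\|_{n,4/3}$. Together with (A.11) and (A.12), this shows that $|||\nu^{(3)}|||^2=O_p(\Lambda^2\delta^2)$.

For $\nu^{(4)}$, write
$$\pi_U(\hat\zeta)e^{\mathrm ib^T\hat\zeta}-\pi_U(\zeta)e^{\mathrm ib^T\zeta}=\pi_U(\zeta)\big(e^{\mathrm ib^T\hat\zeta}-e^{\mathrm ib^T\zeta}\big)+\{\pi_U(\hat\zeta)-\pi_U(\zeta)\}e^{\mathrm ib^T\hat\zeta}.$$
By Theorem 1(b), $\|b^T(\hat\zeta-\zeta)\|_{n,4/3}\le|b|_*O_p(\Lambda\delta)$ uniformly in $b$. Therefore
$$|||\nu^{(4)}|||^2\le O_p(\Lambda^2\delta^2)+Ca\operatorname{ave}_s\max_k\big(P_n|u_s(\zeta)||\hat\zeta_k-\zeta_k|\big)^2. \tag{A.14}$$

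For part (a), the boundedness of $u_s$ and Theorem 1(b) make the last term $O_p(aK^{c+2}\delta^2)$. This order also bounds $a_K/n$ and $\Lambda^2\delta^2$.

For part (b), the subsamples are independent, so the bound of Lemma 2 also holds for $\operatorname{ave}_s\|u_s(\zeta)\|_{n,2}^2$. By the Cauchy–Schwarz inequality and Theorem 1(c), the last term of (A.14) is
$$O_p\big[aK^{c+2}\delta^2L\{n^{-2\alpha/(2\alpha+q)}+(K+\Lambda^2)\delta^2L\}\big].$$
The second summand is at most $2\Lambda^2\delta^2\cdot K^{c+4}\delta^2L^2=o(\Lambda^2\delta^2)$.

In both parts, then, $|||\hat\nu-R|||=O_p(r_n)$. The fitted function $\hat R$ satisfies $|||\hat R-R|||\le2|||\hat\nu-R|||+1/n$. Proposition 1 completes the proof. ∎

*Proof of Corollary 1.* Here $\delta=n^{-1/2}$. Since $c>1$, we have $c+4<3c+3$ and $(c+2)/(3c+3)<1/2$. The first inequality gives (C7). The second, with $2\alpha/(2\alpha+q)>1/2$, makes the last term in Theorem 3(b) $o(a/n)$. Apply Theorems 3(b) and 4. ∎

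*Proof of Corollary 2.* The proof of Theorem 3 gives $\max_k\|A\hat g_k-g_k\|=O_p(r_n)$ with $|A|+|A^{-1}|\le C$. Thus $\max_{k\notin\mathcal A}\|\hat g_k\|=O_p(r_n)$, while $\|\hat g_k\|\ge\|g_k\|/C-O_p(r_n)$ uniformly over $k\in\mathcal A$. ∎

### A.6 Proof of Theorem 4

Let $P_G$ be the projection onto the span of the rows of $G$ in $L^2(\mathcal D;\mathbb R^K)$. For $G\in\mathcal G$, the eigenvalues of $\int GG^T$ lie in $[1/C,C]$. Hence $d(G',G)$ is equivalent to $\|P_{G'}-P_G\|_{\rm HS}$ whenever $P_{G'}$ has rank $q$. Enlarging the row span of an estimator to dimension $q$ does not increase its loss. The usual reduction to testing therefore applies.

Let $G_0=(I_q,0)$. Suppose that $H$ and $H'$ are bounded and that their rows are orthogonal to those of $G_0$. Then
$$d(G_0+H',G_0+H)^2=\inf_A\big\{\|(A-I)G_0\|^2+\|AH'-H\|^2\big\}\ge\|H'-H\|^2/C. \tag{A.15}$$

*The term $a_K/n$.* The Varshamov–Gilbert bound and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10) give a set $\mathcal V\subset\{-1,0,1\}^{K-q}$ with $|\mathcal V|\ge3$ and $\log|\mathcal V|\ge a_K/C$. Its elements have at most $a-q$ nonzero entries and pairwise squared distances at least $a/C$. When $a_K$ is bounded, zero and plus or minus a coordinate vector suffice.

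Let $H_v$ be the constant matrix with first row $x_0\{a_K/(an)\}^{1/2}(0,v^T)$ and other rows zero. The $\tau_k$-weighted sum of its column norms is at most $x_0(K^{c+4}/n)^{1/2}\to0$. Thus $G_0+H_v\in\mathcal G$ for large $n$.

Take $\theta_0=0$ and $\theta=0$. Each image is then constant in $s$, so given the scores it amounts to one normal observation. Since $\psi$ is Lipschitz, the Kullback–Leibler divergence between any two of these models is at most $Cn|H_v-H_{v'}|^2\le Cx_0^2a_K$. By (A.15), their squared separation is at least $x_0^2a_K/(Cn)$. For a small constant $x_0$, Fano's method (Tsybakov, 2009, Theorem 2.5) gives the term $a_K/n$.

*The term $N^{-\beta}$.* We use the grid argument of Cai and Yuan (2011). Divide a fixed square in $\mathcal D$ into $\lceil2N^{1/2}\rceil^2$ equal cells. At least $3N$ of them have no pixel in their interior. In each such cell, place a smooth bump with zero integral and height $x_0N^{-\beta/2}$.

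The sum $u$ of these bumps vanishes at all pixels, has Hölder norm at most $Cx_0$, and satisfies $\|u\|^2\ge x_0^2N^{-\beta}/C$. For small $x_0$, adding $u$ to the $(1,1)$ entry of $G_0$ gives an element of $\mathcal G$ with the same law of the data. By (A.15), the two are separated by the required amount. Taking the larger of the two terms proves the first claim.

For $\theta$, fix $G=G_0$. Compare $\theta=0$ with the constant image of first coordinate $x_0n^{-1/2}$, for which the divergence is at most $Cx_0^2$. Compare it also with the image of first coordinate $u$, for which the divergence is zero. Le Cam's two-point bound gives the second claim. ∎
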